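# Near-extreme eigenvalues of Gaussian β-ensembles: optimal convergence rates under smooth unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perret and Schehr computed, for the Gaussian Unitary Ensemble, the large $N$ limits of the distribution of the first gap and of the density of states (DOS) seen from the largest eigenvalue. We ask how accurately such limit laws can describe an $N\times N$ matrix from the Gaussian β-ensemble, for any fixed $\beta>0$. Under any linear rescaling, the first gap stays at a total variation distance at least of order $N^{-2/3}$ from its limit. We construct a deterministic nonlinear change of variable (an unfolding) after which the gaps, gap ratios and cross-ratios of a fixed number of top eigenvalues converge at the rates $N^{-2}$, $N^{-10/3}$ and $N^{-14/3}$. We prove matching lower bounds for all unfoldings that are smooth on a scale exceeding the level spacing by a power of $N$. The first lower bound holds for the first gap alone, and the other two for a sufficiently large fixed number of eigenvalues. We also compute the $N^{-2}$ correction to the gap distribution and, on bounded intervals, to the DOS.

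## 1 Introduction and summary of main results

The distances from a maximum to the values just below it measure how isolated this maximum is [1]. For random matrices, these distances govern the late-time dynamics of the spherical spin glass [4], and their ratios are used to test for the number of factors in data [5]. Such applications compare a finite matrix with a limit law, so the accuracy of the comparison matters.

We consider the Gaussian β-ensemble, whose eigenvalues $\lambda_1>\dots>\lambda_N$ have the joint probability density function (PDF)

$$P_{\rm joint}\propto\prod_{i<j}(\lambda_i-\lambda_j)^\beta\,e^{-\frac\beta2\sum_i\lambda_i^2}.\tag{1}$$

The case $\beta=2$ is the Gaussian Unitary Ensemble (GUE). In the edge variable $\tilde\lambda=\sqrt2N^{1/6}(\lambda-\sqrt{2N})$, any fixed number of top eigenvalues converges in law to the top points $a_1>a_2>\cdots$ of the Airy$_\beta$ process [6]. We write $\tilde p_{\rm typ}$ for the PDF of $a_1-a_2$, and $\tilde\rho_{\rm edge}$ for the sum over $j\ge2$ of the PDFs of $a_1-a_j$. For GUE, Perret and Schehr [2] expressed both functions through a Lax pair of Painlevé XXXIV. An earlier formula for the gap is in Ref. [7], and general β is discussed in Ref. [3].

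The finite size corrections found at the soft edge are of order $N^{-2/3}$. Johnstone and Ma [8] proved this rate for the largest eigenvalue at $\beta=1,2$, and Forrester and Trinh [9] obtained it for the density at even β. Bornemann [10] derived higher order expansions for $\beta=1,2,4$, in part conditional when $\beta\ne2$.

Convergence is faster in the bulk. For the circular ensembles with $\beta=1,2,4$, Forrester and Shen [11] showed that the spacing PDF $p$ receives the correction $-(r^2p)''/(6\beta N^2)$. Nishigaki [12] observed at $\beta=2$ that this term cancels for gap ratios.

Here we show that the eigenvalues *seen from the largest one* converge much faster than $N^{-2/3}$ once they are unfolded, and we find where the improvement stops. To our knowledge this is new even for GUE.

We call a sequence of increasing maps $\phi_N$ a *smooth unfolding with exponent* $\eta>0$ if

$$\phi_N(\lambda)=\tilde\lambda+N^{-\eta}u_N(N^{-\eta}\tilde\lambda)\qquad\text{for }|\tilde\lambda|\le N^\eta,\tag{2}$$

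where the $u_N$ are bounded in $C^m([-1,1])$ for every $m$. The basic example uses the classical turning point variable [13],

$$\xi_M(\lambda)=M^{2/3}\,\omega\Big(\frac\lambda{\sqrt{2M}}\Big),\qquad \omega(z)=\Big(3\int_1^z\sqrt{u^2-1}\,du\Big)^{2/3},\tag{3}$$

with $M=N':=N+\frac12-\frac1\beta$, a shift familiar from Refs. [8–10]. The function ω continues analytically through $z=1$. We modify it outside $[\frac12,\frac32]$ so that it is smooth on $\mathbb R$, has positive derivative, and is affine near $\pm\infty$.

We study three kinds of statistics:

$$I_1=x_1-x_2,\qquad I_2=\frac{x_1-x_2}{x_2-x_3},\qquad I_3=\frac{(x_1-x_2)(x_3-x_4)}{(x_2-x_3)(x_1-x_4)}.$$

They are invariant under translations, affine maps and Möbius maps, respectively. For $x_1>\dots>x_k$, let $\mathbf I_{d,k}$ be the list of the values of $I_d$ on all subsets of $d+1$ points. Let $\Delta_{d,k}(\phi_N)$ be the total variation distance between the laws of $\mathbf I_{d,k}$ for $x_i=\phi_N(\lambda_i)$ and for $x_i=a_i$.

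An *observable of type $d$* is a smooth function of the logarithms of the entries of $\mathbf I_{d,k}$, bounded together with all its derivatives. These observables determine $\Delta_{d,k}$. They are annihilated by $D_0,\dots,D_{d-1}$, where

$$D_j=\sum_ix_i^j\,\partial_{x_i},\qquad [D_i,D_j]=(j-i)D_{i+j-1}.\tag{4}$$

We set $\kappa_d=(4d+2)/3$, so that $\kappa_1=2$, $\kappa_2=10/3$ and $\kappa_3=14/3$. Throughout, $\beta>0$ is fixed and $N\to\infty$. Our first result is a construction.

**Theorem 1.** *There is a smooth unfolding $\phi_N^*$, depending only on β, such that $\Delta_{d,k}(\phi^*_N)=O(N^{-\kappa_d})$ for $d=1,2,3$ and every fixed $k>d$. More precisely, uniformly over observables $\Phi$ of type $d$ with $|\Phi|\le1$,*

$$\langle\Phi(\phi_N^*(\lambda))\rangle=\langle\Phi(a)\rangle-\frac{J_d}{\beta\kappa_d}\,N^{-\kappa_d}\langle D_d^2\Phi(a)\rangle+O(N^{-\kappa_d-2/3}),\tag{5}$$

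*and $\langle D_d^2\Phi(a)\rangle=O(1)$. The constants are $J_1=\frac{29}{9000}$, $J_2=\frac{58073}{254800000}$ and $J_3=1.988\ldots\times10^{-5}$.*

For the two quantities of Ref. [2], the unfolding and the correction are fully explicit.

**Theorem 2.** *Let*

$$x_i=\Big(1+\frac{\theta_\beta}{N'^2}\Big)\xi_{N'}(\lambda_i),\qquad\theta_\beta=\frac7{1800}\Big(1+\frac4{\beta^2}\Big)+\frac{71}{10500\,\beta}.$$

*Let $p_N$ be the PDF of $x_1-x_2$, and let $\rho_N$ be the sum over $j\ge2$ of the PDFs of $x_1-x_j$. Then, with derivatives taken in the weak sense,*

$$p_N=\tilde p_{\rm typ}-\frac{29}{18000\,\beta N^2}\,(r^2\tilde p_{\rm typ})''+O(N^{-8/3})\quad\text{in }L^1(0,\infty).\tag{6}$$

*The same formula relates $\rho_N$ to $\tilde\rho_{\rm edge}$ in $L^1(0,r_0)$, for every fixed $r_0$.*

The last result gives the lower bounds.

**Theorem 3.**

*(i) For $d=1,2,3$ and $\eta>0$, there are $k$ and $c>0$, depending only on $\beta,d,\eta$, such that every smooth unfolding with exponent η satisfies*

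$$\liminf_{N\to\infty}N^{\kappa_d}\,\Delta_{d,k}(\phi_N)\ge c.$$

*For $d=1$ one can take $k=2$.*

*(ii) There is $c>0$ such that, for any sequence $B_N>0$, the total variation distance between $B_N(\tilde\lambda_1-\tilde\lambda_2)$ and $a_1-a_2$ is at least $cN^{-2/3}$ for large $N$.*

In section 2 we derive an exact relation between the sizes $N$ and $N-1$. In section 3 we expand it and prove Theorem 1. Section 4 treats the first gap and the DOS, and section 5 proves the lower bounds. We conclude in section 6. The constants are computed in Appendices A and B.

## 2 An exact relation for finite $N$

### 2.1 Interpolating between the sizes $N$ and $N-1$

We use the Dumitriu–Edelman matrix $H$ [14]. It is symmetric and tridiagonal, with independent entries $H_{ii}\sim\mathcal N(0,1/\beta)$ and $H_{i,i+1}\sim\chi_{\beta(N-i)}/\sqrt{2\beta}$. Its eigenvalues have the law (1). The squared first components $q_i$ of its unit eigenvectors are independent of the eigenvalues and have the Dirichlet law with all parameters $\beta/2$.

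As in the study of spiked models [15], we subtract $t\ge0$ from $H_{11}$. We write $\langle\cdots\rangle_t$ for averages over the eigenvalues and weights of the resulting matrix. One has

$$\lambda_i'(t)=-q_i(t),\qquad\lambda_{i+1}(0)\le\lambda_i(t)\le\lambda_i(0).\tag{7}$$

As $t\to\infty$, the top $N-1$ eigenvalues tend to those of $H$ with its first row and column removed, which is the model of size $N-1$. Since $H_{11}=\sum_jq_j\lambda_j$ is Gaussian, the law at time $t$ has density $\exp(-\beta t\sum_jq_j\lambda_j-\beta t^2/2)$ with respect to the law at time 0.

Represent the Dirichlet law by normalized Gamma variables. Biasing it by $q_i^m$ adds an independent Gamma variable of shape $m$ to the $i$-th one. This replaces $q$ by $uq+(1-u)e_i$, where $u$ is an independent ${\rm Beta}(\beta N/2,m)$ variable. Hence, for integers $m\ge1$ and bounded functions $\Psi$ of the eigenvalues,

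$$\langle q_i^m\Psi\rangle_t=\frac{(\beta/2)_m}{(m-1)!}\int_0^1u^{\frac{\beta N}2-1}(1-u)^{m-1}e^{-\frac\beta2t^2(1-u^2)}\big\langle e^{-\beta t(1-u)\lambda_i}\Psi\big\rangle_{ut}\,du,\tag{8}$$

where $(\cdot)_m$ is the rising factorial.

We now introduce

$$n=N-\frac1\beta,\quad\delta=\frac1n,\quad\epsilon=\frac{2\delta}\beta,\quad\lambda=\sqrt{\frac n2}\,(2+y),\quad A(\tau,y)=1+(2+y)\tau+\tau^2.$$

Note that $N'=n+\frac12$ and $(N-1)'=n-\frac12$.

Let $\Phi$ be a smooth compactly supported function of the top $k<N$ eigenvalues, and let $F_T(\Phi)$ be its average at time $t=\sqrt{n/2}\,T$. By (7), $\partial_t\langle\Phi\rangle_t=-\sum_i\langle q_i\partial_{\lambda_i}\Phi\rangle_t$. We apply (8) with $m=1$ and integrate over $t$. The substitution $u=e^{-\epsilon\sigma}$, $t=\sqrt{n/2}\,\tau e^{\epsilon\sigma/2}$ then gives the exact relation

$$F_T(\Phi)=F_0(\Phi)-\delta\iint_{\tau,\sigma>0,\ \tau e^{\epsilon\sigma/2}<T}F_{\tau e^{-\epsilon\sigma/2}}(V_{\tau,\sigma}\Phi)\,d\tau\,d\sigma,\tag{9}$$

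$$V_{\tau,\sigma}=\sum_i\exp\Big(-\int_{-\sigma/2}^{\sigma/2}A(\tau e^{\epsilon u},y_i)\,du\Big)\,\partial_{y_i}.\tag{10}$$

The eigenvectors have disappeared, and the same vector field acts on every eigenvalue. From now on we often omit the sum over $i$ in such fields.

### 2.2 A useful estimate

We need two known facts. First, the density (1) is log-concave, hence so are its marginals, and a tight family of log-concave laws has uniform exponential tails [17]. Together with the convergence in law [6] and Eq. (7), this gives, for fixed $j$ and uniformly in $t$ and large $N$,

$${\rm Pr}_t(|\tilde\lambda_j|>s)\le Ce^{-cs}.\tag{11}$$

Second, we use the local law of Bourgade, Mody and Pain [16, Theorem 1.1]. At the point $1+{\rm i}h$, with $h>0$ small, the empirical Stieltjes transform of the $\lambda_j/\sqrt{2N}$ differs from that of the semicircle by $O(1/(Nh))$ in every $L^p$. Taking $h=N^{-2/3}/2$ shows that

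$$Y=\sum_{j=1}^N\frac1{{\rm i}-\tilde\lambda_j}-N^{1/3}$$

has bounded moments of all orders at $t=0$. Interlacing gives $|Y(t)-Y(0)|\le\pi$, so this holds uniformly in $t$. Taking the imaginary part of $Y$, we also have

$$\sum_j(1+\tilde\lambda_j^2)^{-1}\le|Y|.\tag{12}$$

Furthermore, Eq. (8) gives $\langle q_i^m\mathbf 1_{\lambda_i>0}\rangle_t\le C(N+t^2)^{-m}$. Therefore $Z=t\max_i(q_i\mathbf 1_{\lambda_i>0})$ satisfies $\langle Z^m\rangle_t\le CN^{1-m/2}$, and all its moments are bounded.

Call a function $v$ *tame* if it and each of its derivatives are bounded by a polynomial, uniformly in $N$. Put $D[v]=\sum_iv(x_i)\partial_{x_i}$.

**Lemma.** *Let $x_i=\tilde\lambda_i$, let $v_1,\dots,v_p$ be tame, and let $\Phi(x_1,\dots,x_k)$ be smooth with compact support. Then at $t=0$*

$$\big|\langle D[v_p]\cdots D[v_1]\Phi\rangle_t\big|\le C\,\langle\Phi^4\rangle_t^{1/4}.\tag{13}$$

*This holds uniformly in $t\ge0$ if $\Phi$ is supported in $\lambda_k\ge\sqrt N/2$. The constant depends on the $v_i$ only through the bounds on finitely many of their derivatives.*

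*Proof.* Suppose first that $\Phi$ is supported in $[-R,R]^k$, with $R\ge1$. We may cut the fields off so that they vanish outside $[-2R,2R]$ and, if $t>0$, for $\lambda\le0$. We let them act on all $N$ eigenvalues.

As in the derivation of loop equations, changing variables along the flow of $v$ at fixed $q$ gives $\langle D[v]\Psi\rangle_t=-\langle\Psi\,\Sigma_v\rangle_t$, where

$$\Sigma_v=\Big(1-\frac\beta2\Big)\sum_iv'(x_i)+\frac\beta2\sum_{i,j}G(x_i,x_j)+\beta\sum_iv(x_i)\Big(Y-\frac{x_i}{2N^{1/3}}-\frac{tq_i}{\sqrt2N^{1/6}}\Big),$$

$$G(x,x')=\frac{v(x)-v(x')}{x-x'}-\frac{v(x)}{{\rm i}-x'}-\frac{v(x')}{{\rm i}-x}.$$

The function $G$ is smooth, and it and its derivatives are bounded by $CR^C(1+x^2)^{-1}(1+x'^2)^{-1}$. By (12), $\Sigma_v$ and its iterated derivatives along our fields are thus bounded by $CR^C(1+|Y|+Z)^2$. After $p$ integrations by parts, the left side of (13) is at most $CR^C\langle\Phi^2\rangle_t^{1/2}$.

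For general $\Phi$, take a smooth partition of unity with pieces at the dyadic scales $R\asymp1+\max_{i\le k}|x_i|$. By Hölder's inequality and (11), the piece at scale $R$ contributes at most $CR^Ce^{-cR}\langle\Phi^4\rangle_t^{1/4}$. These bounds are summable. ∎

The Lemma also holds in the unfolded variables of sections 3 and 4, because the corresponding changes of variable and their inverses are tame.

## 3 Large $N$ asymptotics

### 3.1 Series of vector fields

Let $x$ be an unfolded variable. Put $w=n^{-2/3}x$ and $\hat D_j=w^j\partial_w=n^{-2(j-1)/3}D_j$. We call

$$\delta^m\hat D_{j_1}\cdots\hat D_{j_p}=n^{-o}D_{j_1}\cdots D_{j_p},\qquad o=m+\tfrac23\sum_i(j_i-1),\tag{14}$$

a monomial of *length* $p$ and *order* $o$. A *series* is a formal sum of monomials with $p\le m$ and with coefficients independent of $N$.

Since $o\ge m/3+\frac23\sum_i j_i$, a series $\mathcal S$ has finitely many terms of order less than $K$. We denote their sum by $\mathcal S_{<K}$. Using (4), we can always arrange that $j_1\ge\dots\ge j_p$. This reordering preserves $m$ and $o$, and the commutators only produce shorter monomials.

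For $N$-dependent laws $P,Q$ of $(x_1,\dots,x_k)$, we write $P\simeq Q\mathcal S$ if

$$|P(\mathcal D\Phi)-Q(\mathcal S_{<K}\mathcal D\Phi)|\le CN^{-K}\|\Phi\|_\infty\tag{15}$$

for every $K$, every fixed (possibly empty) product $\mathcal D$ of the $D_j$, and all smooth compactly supported $\Phi$. By the Lemma, such relations can be composed.

Eq. (15) extends to observables of type $d$. To see this, multiply the observable by $\prod_i\chi(x_i/R)\prod_{i<k}\chi(R^{-1}\log(x_i-x_{i+1}))$, where χ denotes, here and below, a smooth cutoff equal to 1 near 0. Since $D_j\log(x_i-x_l)$ is a polynomial, dominated convergence applies as $R\to\infty$.

Changes of variable give a first example. Let $X_\delta(w)$ be smooth in $(\delta,w)$ and affine in $w$ near $\pm\infty$, with $X_0={\rm id}$. Let $C_X$ be the formal Taylor series of the operator $\Phi\mapsto\Phi\circ X_\delta$. If $Q$ is the law of unfolded eigenvalues and $P$ is its image under $X_\delta$, then

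$$P\simeq Q\,C_X.\tag{16}$$

Indeed, integrate the identity $\partial_\nu(\Phi\circ X_\nu)=(\partial_\nu X_\nu/\partial_wX_\nu)\,\partial_w(\Phi\circ X_\nu)$ over $0<\nu<\delta$, iterate, and Taylor expand the fields in $(\nu,w)$. Each iteration contributes $\delta n^{2/3}=n^{-1/3}$ times a tame field in $x$. Each Taylor remainder of degree $j$ in $w$ is $n^{-2j/3}$ times a tame function. Finally, $(\mathcal D\Phi)\circ X_\nu$ is a product of tame fields applied to $\Phi\circ X_\nu$. So the Lemma bounds all the remainders.

### 3.2 Iterating the exact relation

Let $Q_N$ and $Q_{N-1}$ be the laws of the top $k$ points for the sizes $N$ and $N-1$, both in the same variable $x=\xi_n(\lambda)$. We claim that

$$Q_{N-1}\simeq Q_N\mathcal T,\qquad\mathcal T=\sum_{p\ge0}(-\delta)^p\int V_{\tau_p,\sigma_p}\cdots V_{\tau_1,\sigma_1}\prod_id\tau_i\,d\sigma_i.\tag{17}$$

The domain of integration is $\tau_{i+1}e^{\epsilon\sigma_{i+1}/2}<\tau_ie^{-\epsilon\sigma_i/2}$, and each integral is to be Taylor expanded in $\epsilon$ and $w$.

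By (11) and the Lemma, we may cut $\Phi$ off to the region $|y_i|\le\frac12$, at a cost smaller than any power of $1/N$. Iterating (9) from $T=\infty$ then produces the terms of (17). The remainder after $p$ iterations is the $p$-th term with $F_0$ replaced by the average at an intermediate time.

To control these integrals, set $R_i=\sigma_1+\dots+\sigma_i$ and $\tau_i=\vartheta_ie^{-\epsilon(R_{i-1}+\sigma_i/2)}$. The domain becomes $\vartheta_1>\dots>\vartheta_p>0$, the Jacobian is at most 1, and the integral in (10) becomes

$$\sigma_i+\int_{R_{i-1}}^{R_i}\big[(2+y)\vartheta_ie^{-\epsilon u}+\vartheta_i^2e^{-2\epsilon u}\big]\,du.$$

For $|y|\le1$, any fixed derivative of the last integral in $(\epsilon,y)$ is at most $C(1+R_p)^C$ times the integral itself. Hence, for $0\le\epsilon\le1/(2p)$, any fixed derivative of the coefficients in the integrand of (17) is dominated by

$$C(1+R_p)^C\exp\Big(-R_p-\tfrac12e^{-R_p/p}\sum_i\sigma_i\vartheta_i^2\Big).$$

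Integrating over the $\vartheta_i$ leaves $C(1+R_p)^Ce^{-R_p/2}\prod_i\sigma_i^{-1/2}$, which is integrable. The Lemma, being uniform in $t$, now bounds the remainder after $p$ iterations by $Cn^{-p/3}\|\Phi\|_\infty$. It bounds the Taylor remainders as in section 3.1. This proves (17).

We next identify the first terms. Put $s=\tau/(1+\tau)$ and $\mu=s(1-s)$, so that $d\tau/A=ds/(1+\mu y)$. Define

$$\mathsf a=(1+\mu y)^{-1}\partial_y,\qquad\mathsf b=(1+\mu y)^{-2}\partial_y.$$

At $\epsilon=0$, the series (17) is a time-ordered exponential. It equals $C_\gamma$, where γ is the flow from $s=0$ to $s=1$ of

$$\frac{dy}{ds}=-\frac\delta{1+\mu y}.\tag{18}$$

Since $\epsilon=2\delta/\beta$, all terms containing $\epsilon$ have $p\le m-1$. Only two of them have $m\le3$.

The first comes from $p=1$, where the integral is even in $\epsilon$. Its $\epsilon^2$ term is

$$\frac{4\delta^3}{\beta^2}\,f_1(y)\,\partial_y,\qquad f_1(y)=\int_0^\infty\frac{(2+y)\tau+4\tau^2}{4A^4}\,d\tau.\tag{19}$$

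The second comes from $p=2$. To first order in $\epsilon$, the constraint removes a strip of width $\epsilon\tau(\sigma_1+\sigma_2)/2$ along $\tau_2=\tau_1=\tau$. We integrate over $\sigma_1,\sigma_2$, use $\tau(1+\tau)^{-6}d\tau=\mu(1-s)^2ds$, and symmetrize under $s\to1-s$. The contribution is $\delta^3W$, with

$$W=-\frac1{2\beta}\int_0^1\mu(1-2\mu)\,(\mathsf a\mathsf b+\mathsf b\mathsf a)\,ds.\tag{20}$$

We define $J_d$ by saying that the coefficient of $\hat D_d^2$ in $W$ is $-J_d/\beta$. Appendix A shows that it has the value stated in Theorem 1.

### 3.3 Cancellation of the first two orders

Now let $P_N$ be the law of the top $k$ points at size $N$ in the variable $\xi_{N'}$. Let $X_\pm$ be the map $\xi_{n\pm1/2}\circ\xi_n^{-1}$, written in the variable $w$. Eqs. (16) and (17) give

$$P_{N-1}\simeq P_N\mathcal S,\qquad\mathcal S=C_{X_+}^{-1}\,\mathcal T\,C_{X_-}.$$

The term $C_\gamma$ of $\mathcal T$ becomes composition with $X_-\circ\gamma\circ X_+^{-1}$. We must therefore compare γ with $\gamma_0=X_-^{-1}\circ X_+$, which we do in the variable $y$.

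By (3), the level curves of $\xi_M(\lambda)$ near the edge obey

$$\frac{d\lambda}{dM}=\frac{{\rm arccosh}(\lambda/\sqrt{2M})}{\sqrt{\lambda^2-2M}}=\int_0^\infty\frac{dt}{M+2\lambda t+2t^2}.$$

With $M=n(1+\nu)$, this says that $\gamma_0$ is the flow from $\nu=\delta/2$ to $\nu=-\delta/2$ of

$$\frac{dy}{d\nu}=U(\nu,y):=\int_0^1\frac{ds}{1+\mu y+\nu(1-s)^2}.\tag{21}$$

Both γ and $\gamma_0$ are analytic in $(\delta,y)$ near 0 and equal $y-\delta U(0,y)+O(\delta^2)$. Both are turned into their inverses by $\delta\to-\delta$. For γ, this follows from the invariance of μ under $s\to1-s$.

The inversion property forces the coefficient of $\delta^2$ to be $\frac12U\partial_yU$, at $\nu=0$, in both cases. Hence $\gamma-\gamma_0=\delta^3f_2(y)+O(\delta^4)$ for some analytic $f_2$. We conclude that

$$\mathcal S=1+\delta^3\Big[W+\Big(\frac4{\beta^2}f_1+f_2\Big)\partial_y\Big]+\sum_{m\ge4}\delta^mS_m,\tag{22}$$

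where every monomial of $S_m$ has length between 1 and $m-1$.

### 3.4 The corrected unfolding

Monomials of length one can be removed by changing the unfolding. For $l\ge2$ and $j\ge0$, compose the unfolding at parameter $M$ with

$$\psi_M(x)=x+b\,M^{-o}x^j\chi(M^{-2/3}x),\qquad o=l+\tfrac23(j-1)>0.$$

Writing $\psi_\pm=\psi_{n\pm1/2}$, the new series is

$$C_{\psi_+}^{-1}C_{\psi_-}+C_{\psi_+}^{-1}(\mathcal S-1)C_{\psi_-}.$$

In the variable $w$, one has $\psi_\pm=w+O(\delta^l)$ and $\psi_-\circ\psi_+^{-1}=w+ob\,\delta^{l+1}w^j+O(\delta^{l+2})$. So the restriction on lengths in (22) is preserved, and the only change up to the power $\delta^{l+1}$ is the added term

$$ob\,\delta^{l+1}\hat D_j.\tag{23}$$

Taking $l=2,3,\dots$ in turn, finitely many such steps remove from the reordered series all monomials of length one and order less than 7. This defines $\phi_N^*$ independently of $k$ and $d$. It satisfies (2) with $\eta=2/9$. In the rest of this section, $P_N$ and $\mathcal S$ refer to $\phi_N^*$.

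Every monomial of $\mathcal S-1$ has order at least $m-\frac23(m-1)\ge5/3$. Summing the resulting one-step bounds over all sizes above $N$ gives

$$P_N(\mathcal D\Phi)=\langle\mathcal D\Phi(a)\rangle+O(N^{-2/3})\,\|\Phi\|_\infty.\tag{24}$$

In particular, $\langle\mathcal D\Phi(a)\rangle=O(\|\Phi\|_\infty)$ by the Lemma.

Now let $\Phi$ be of type $d$, with $|\Phi|\le1$. In a reordered monomial the smallest index acts first, so the monomial annihilates $\Phi$ unless all its indices are at least $d$. A surviving monomial of length $p\ge2$ has $m\ge p+1$ and order at least $m+\frac23p(d-1)$. The smallest such order is $\kappa_d+1$, attained only by $\delta^3\hat D_d^2$. All other surviving monomials have order at least $\kappa_d+5/3$. Thus

$$P_{N-1}(\Phi)-P_N(\Phi)=-\frac{J_d}\beta\,n^{-\kappa_d-1}P_N(D_d^2\Phi)+O(N^{-\kappa_d-5/3}).$$

Inserting (24) and summing over all sizes above $N$ proves Theorem 1.

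As a check, the coefficient in (5) at $d=0$, where $J_0=1/10$ and $\kappa_0=2/3$, is $-3/(20\beta)$. At $\beta=2$ this is the known coefficient of the second derivative in the $N^{-2/3}$ correction to the Tracy–Widom law [10].

## 4 Application to the first gap and the density of states

For Theorem 2 we make only the correction with $l=2$, $j=1$ and $b=\theta_\beta$, which needs no cutoff. On translation invariant observables, the only surviving monomials of order less than $11/3$ are $\delta^3D_1^2$ and $\delta^3D_1$. By Appendix B, the value of $\theta_\beta$ makes their sum equal to

$$-\frac{J_1}\beta\,\delta^3(D_1^2-D_1).$$

On a function of $r=x_1-x_2$, the operator $D_1^2-D_1$ acts as $r^2\partial_r^2$. Summing over the sizes as in section 3.4 gives (6), since $J_1/2=29/18000$. The limit law has a PDF because it is a total variation limit of laws with PDFs. The distribution $(r^2\tilde p_{\rm typ})''$ is an integrable function because (13) passes to the limit.

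For the DOS, we apply the same argument to the pair $(x_1,x_j)$, with $2\le j\le N$ and test functions supported in $0<x_1-x_j<r_0$. All functions to which the Lemma is applied are then supported in a strip $\tilde\lambda_1-\tilde\lambda_j\le Cr_0$. On this strip the dyadic decomposition only uses the tail of $\tilde\lambda_1$, so the constant in (13) is independent of $j$.

Moreover, on the strip Eq. (12) gives

$$j\le|Y|\,\big[1+(|\tilde\lambda_1|+Cr_0)^2\big].$$

Hence the right side of (13) is $O(j^{-K})\|\Phi\|_\infty$ for every $K$. The error terms are therefore summable in $j$, and the terms $j>N$ of the limit are negligible. This completes the proof of Theorem 2.

## 5 Lower bounds

### 5.1 Reduction to a linear independence statement

We show below that, for every $j_0$, the functionals

$$\Phi\mapsto\langle D_d^2\Phi(a)\rangle,\qquad\Phi\mapsto\langle D_j\Phi(a)\rangle\quad(d\le j\le j_0)\tag{25}$$

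are linearly independent on the observables of type $d$, when $k$ is allowed to be arbitrary. Since there are finitely many functionals, a single finite $k$ then suffices. For $d=1$ we show that $k=2$ suffices. Let us first deduce Theorem 3.

The class (2) grows as η decreases, so we may assume $\eta\le2/9$. In the variable $N^{-\eta}x$, the map $\psi=\phi_N\circ(\phi_N^*)^{-1}$ is the identity plus $O(N^{-2\eta})$ in every $C^m([-\frac12,\frac12])$. We compose it with a translation, affine map or Möbius map (for $d=1,2,3$) of the same form, so that the Taylor coefficients of $\psi(x)-x$ of degree less than $d$ vanish. This does not change the statistics $I_d$.

Fix $j_0\ge6/\eta$. In the $C^1$ norm on $|x|\le\log^2N$,

$$\psi(x)=x+\sum_{j=d}^{j_0}b_jx^j+O(N^{-6}),\qquad|b|:=\sum_j|b_j|\to0.\tag{26}$$

By (11), the top $k$ points leave this window with probability smaller than any power of $1/N$. Inside it, we expand the logarithms of $(\psi(x_i)-\psi(x_l))/(x_i-x_l)$. For a fixed observable $\Phi$ of type $d$, this gives

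$$\Big|\Phi(\psi(x))-\Phi(x)-\sum_jb_jD_j\Phi(x)\Big|\le C(|b|^2+N^{-6})(1+|x|)^{2j_0}.$$

Where $|b|(1+|x|)^{j_0}$ is not small, this inequality follows instead by bounding each term on the left. Averaging, and using (5) and (24), we obtain

$$\langle\Phi(\phi_N(\lambda))\rangle-\langle\Phi(a)\rangle=\sum_jb_j\langle D_j\Phi(a)\rangle-\frac{J_d}{\beta\kappa_d}N^{-\kappa_d}\langle D_d^2\Phi(a)\rangle+o(|b|+N^{-\kappa_d}).$$

Choose finitely many observables on which the functionals (25) are independent. Since $J_d\ne0$, we find for large $N$

$$\Delta_{d,k}(\phi_N)\ge c\,(|b|+N^{-\kappa_d}),\tag{27}$$

where $c$ and $k$ depend only on $\beta,d,\eta$. This proves part (i).

For part (ii), it suffices to consider subsequences along which $B_N$ converges in $[0,\infty]$. If the limit is not 1, the distance stays bounded away from zero. If it is 1, then (26) holds for $\phi_N=B_N\tilde\lambda$, with $b_2\sim-N^{-2/3}/20$ by Eq. (31) below. Eq. (27) with $d=1$ and $k=2$ gives the claim.

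### 5.2 Independence through distant eigenvalues

Suppose that, for all observables of type $d$,

$$b_*\langle D_d^2\Phi(a)\rangle+\sum_{j=d}^{j_0}b_j\langle D_j\Phi(a)\rangle=0.\tag{28}$$

We use the almost sure limit $a_l/l^{2/3}\to-(3\pi/2)^{2/3}$ [18]. With $L=l^{2/3}$, the vector $x^{(l)}=L^{-1}(a_l,a_{2l},\dots,a_{(d+1)l})$ tends to a deterministic point $x^*$ with distinct negative coordinates. Its coordinates have log-concave laws, so all their moments stay bounded.

Take $\Phi=\varphi(I_d(x^{(l)}))$ with $\varphi\in C_c^\infty(0,\infty)$. As $l\to\infty$,

$$\langle D_j\Phi\rangle=L^{j-1}\big[\varphi'\,D_jI_d+o(1)\big],\qquad\langle D_d^2\Phi\rangle=L^{2d-2}\big[\varphi''\,(D_dI_d)^2+\varphi'\,D_d^2I_d+o(1)\big],$$

where the brackets are evaluated at $x^*$.

The quantity $D[v]I_d$ is a nonzero linear form in the values of $v$ at $d+1$ points, and it vanishes on polynomials of degree less than $d$. It is therefore a nonzero multiple of the divided difference of $v$ at these points. For $v=x^j$ with $j\ge d$, the divided difference is the complete symmetric polynomial of degree $j-d$. This does not vanish at negative arguments, so $D_jI_d(x^*)\ne0$.

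We now use (28) three times. Choosing $\varphi'\neq0$ at $I_d(x^*)$ and comparing powers of $L$ gives $b_j=0$ for $j>2d-1$. Choosing next $\varphi'=0$ and $\varphi''\ne0$ there gives $b_*=0$. Returning to $\varphi'\ne0$ shows that the remaining $b_j$ vanish.

### 5.3 Independence for the first gap alone

We need three tail estimates:

$$\Pr(a_1>s)=e^{-(\frac{2\beta}3+o(1))s^{3/2}},\qquad\Pr(a_2>s)\le\Pr(a_1>s)^2,\qquad\Pr(a_2<-s)\le Ce^{-cs^2}.\tag{29}$$

The first is proved in Ref. [6], and the other two follow from the descriptions of the $a_i$ given there.

For the second, the number of $a_i>s$ has the law of the number of explosions of the diffusion $dp=(t+s-p^2)dt+2\beta^{-1/2}dB$, started and restarted at $+\infty$. After a first explosion at time $T$, the diffusion is a fresh copy with $s$ replaced by $s+T\ge s$. This gives the stated bound.

For the third, $-a_2$ is the second eigenvalue of the stochastic Airy operator. By the min-max principle, it is at most the larger of the Rayleigh quotients of two fixed smooth functions with disjoint supports. Both quotients are Gaussian variables.

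Let $g=a_1-a_2$, and suppose that (28) holds for $d=1$ and $k=2$. By truncation it extends to $\Phi=g^m$, for which it reads

$$b_*\,m+\sum_{j=1}^{j_0}b_j\Big[\frac{a_1^j-a_2^j}{a_1-a_2}\Big]_m=0,\qquad[X]_m:=\frac{\langle g^mX\rangle}{\langle g^m\rangle}.\tag{30}$$

Since $3^{3/2}<2\cdot2^{3/2}$, Eq. (29) gives, for large $s$,

$$\Pr(g>s)\ge\Pr(a_1>3s)-\Pr(a_2>2s)\ge e^{-Cs^{3/2}}.$$

With $L=m^{2/3}$, it follows that $\langle g^m\rangle\ge(c_0L)^m$, while (29) also gives $\langle g^{2m}\rangle\le(CL)^{2m}$. The Cauchy–Schwarz inequality then yields $[\mathbf 1_E]_m\le C^m\Pr(E)^{1/2}$ for every event $E$.

Under $[\cdot]_m$, the variables $a_1/L$ and $a_2/L$ therefore have bounded moments of all orders. For each $\varepsilon>0$, the event $a_2<-\varepsilon L$ has weight at most $C^me^{-c\varepsilon^2m^{4/3}}\to0$. The event $g<c_0L/2$ has weight at most $2^{-m}$. So every limit law of $(a_1,a_2)/L$ is supported in $\{x_2\ge0,\ x_1-x_2\ge c_0/2\}$.

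Consequently, the $j$-th bracket in (30) lies between two positive multiples of $m^{2(j-1)/3}$ for large $m$. The exponents $2(j-1)/3$ are distinct and none of them equals 1, so all the coefficients in (30) vanish. This completes the proof of Theorem 3.

## 6 Conclusion and perspectives

For the Gaussian β-ensembles, the limit law of the first gap has an error at least of order $N^{-2/3}$ in any linear variable, and of exact order $N^{-2}$ under the best smooth unfolding. The reason is that an unfolding cancels the corrections given by single vector fields, but cannot cancel $D_d^2$. Each further invariance of the statistic gains a factor $N^{-4/3}$. This mechanism ends with cross-ratios: by (4), a smooth function annihilated by $D_0,\dots,D_3$ is annihilated by every $D_j$, and is thus constant.

Our lower bounds do not cover unfoldings that oscillate on the scale of the level spacing. We have also not proved them for the DOS alone, or for a single ratio or cross-ratio. These cases remain open. It would also be interesting to find the corresponding rates for Wishart matrices, where gap ratios are used in practice [5].

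## Appendix A: The constants $J_d$

By (3), $w=\omega(1+y/2)$ satisfies $\frac23w^{3/2}=\int_0^y\sqrt{u+u^2/4}\,du$. Expanding and inverting, we find

$$y=w-\frac{w^2}{20}+\frac{11w^3}{1400}-\frac{823w^4}{504000}+\cdots,\qquad\frac{dw}{dy}=1+\frac w{10}-\frac{19w^2}{1400}+\frac{71w^3}{25200}+\cdots.\tag{31}$$

Hence $\mathsf a=\sum_j\alpha_j(\mu)\hat D_j$, with

$$\alpha_0=1,\quad\alpha_1=\frac1{10}-\mu,\quad\alpha_2=-\frac{19}{1400}-\frac\mu{20}+\mu^2,\quad\alpha_3=\frac{71}{25200}+\frac{3\mu}{280}-\mu^3.$$

Since $\mathsf b=\partial_\mu(\mu\mathsf a)$ and $\int_0^1\mu^l\,ds=l!^2/(2l+1)!$, Eq. (20) gives

$$J_d=\int_0^1(1-2\mu)\,\mu\alpha_d\,\partial_\mu(\mu\alpha_d)\,ds=\sum_{l\ge0}\binom{2l+5}{l+2}^{-1}[\mu^l]\,\alpha_d^2,$$

where $[\mu^l]$ extracts a coefficient. The binomials are $10,35,126,462,1716,6435,24310$. Thus $J_0=1/10$ and

$$J_1=\frac1{1000}-\frac1{175}+\frac1{126}=\frac{29}{9000},$$

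$$J_2=\frac{361}{19600000}+\frac{19}{490000}-\frac{23}{117600}-\frac1{4620}+\frac1{1716}=\frac{58073}{254800000}.$$

With $e_0=71/25200$ and $e_1=3/280$,

$$J_3=\frac{e_0^2}{10}+\frac{2e_0e_1}{35}+\frac{e_1^2}{126}-\frac{e_0}{231}-\frac{e_1}{858}+\frac1{24310}=1.988\ldots\times10^{-5}.$$

## Appendix B: The constant $\theta_\beta$

We need the coefficient of $\delta^3\hat D_1$ in the reordered series (22). In $W$ it arises only from $\hat D_0\hat D_2=\hat D_2\hat D_0+2\hat D_1$, and it equals

$$-\frac1\beta\int_0^1\mu(1-2\mu)\big[\alpha_2+\partial_\mu(\mu\alpha_2)\big]\,ds=-\frac{649}{63000\,\beta}.$$

Evaluating the Beta integrals in (19) gives $f_1(0)=3/140$ and $f_1'(0)=-5/504$.

For $f_2$ we follow the two trajectories that start at $y=0$. The trajectory of (18) is $y=-\delta s-\delta^2(s^3/3-s^4/4)+O(\delta^3)$. We insert it into (18) and into $\log\gamma'(0)=\delta\int_0^1\mu(1+\mu y)^{-2}ds$. The coefficients of $\delta^3$ in $\gamma(0)$ and $\log\gamma'(0)$ are then $-37/2520$ and $1/126$.

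For (21) we have

$$U=1-\frac y6-\frac\nu3+\frac{y^2}{30}+\frac{y\nu}{10}+\frac{\nu^2}5-\frac{y^3}{140}-\frac{y^2\nu}{35}-\frac{y\nu^2}{14}-\frac{\nu^3}7+\cdots.$$

With $\nu=\delta(\frac12-s)$, the trajectory is $y=-\delta s+\delta^2(s/6-s^2/4)+O(\delta^3)$. The coefficients of $\delta^3$ in $\gamma_0(0)=-\delta\int_0^1U\,ds$ and $\log\gamma_0'(0)=-\delta\int_0^1\partial_yU\,ds$ are $-13/360$ and $1/56$. Taking differences gives $f_2(0)=3/140$ and $f_2'(0)=-5/504$.

By (31), a field $f(y)\partial_y$ contains $\hat D_1$ with coefficient $f'(0)+f(0)/10$. This equals $-7/900$ for both $f_1$ and $f_2$. Including the correction (23), the total coefficient of $\delta^3\hat D_1$ is

$$2\theta_\beta-\frac7{900}\Big(1+\frac4{\beta^2}\Big)-\frac{649}{63000\,\beta}=\frac{203}{63000\,\beta}=\frac{J_1}\beta,$$

as used in section 4.
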